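\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\V{\mathbf{V}}
\def\phi{\varphi}
\def\theta{\vartheta}
\def\true{\mathsf{True}}
\def\N{\mathsf{N}}
\def\E{\mathsf{E}}
\def\lh{\mathsf{l}}
\def\rh{\mathsf{r}}
\def\Bad{\mathit{Bad}}
\def\tok{\mathit{tok}}
\def\lft{\mathit{left}}
\def\ctl{\mathit{ctl}}
\def\clk{\mathit{clk}}
\def\mrk{\mathit{mark}}
\def\has{\mathit{has}}

\title{On the Exponential Gap between LTL Normal Forms and Minimal B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LTL Normal Forms and Minimal B\"uchi Automata}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In normal-form and tableau translations from LTL to B\"uchi automata, each state accepts exactly the models of a formula. In this paper we show that this principle can miss the smallest automaton by an exponential factor. For infinitely many $n$ we give a Release-free and an Until-free formula of length $O(n)$, over a fixed set of propositions, that have B\"uchi automata with $O(n)$ states. Every equivalent automaton whose states all accept LTL-definable languages has $2^{\Omega(n)}$ states, under any prefix-independent acceptance condition. This is tight up to the constant in the exponent. The bound is unaffected by formula rewriting. It extends to all equivalent automata that fairly simulate such an automaton, which covers the usual merging of states. Richer state labels do not help either: for every proper variety of finite monoids there is such a family of LTL formulas for which the bound holds against all automata with state languages in that variety.
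\end{abstract}

\section{Introduction}\label{sec:intro}

Automata-based model checking~\cite{VW86} begins by turning a formula of Linear Temporal Logic (LTL) into a B\"uchi automaton. The size of this automaton multiplies the size of the system to be explored, and so four decades of work have gone into making it small.

Most of this work shares one principle, which Li, Pu, Zhang, Wang, He and Larsen~\cite{Li12} isolated in a particularly plain form. A formula $\phi$ is equivalent to a \emph{disjunctive normal form} (DNF) $\bigvee_i(\alpha_i\wedge X\phi_i)$ with propositional $\alpha_i$. One takes formulas as states and clauses as transitions, and arranges that each state accepts the models of its formula. For Until-free and Release-free formulas nothing more is needed, and a formula with $n$ subformulas yields at most $2^{n+1}$ states~\cite{Li12}. We call an automaton \emph{LTL-labelled} if each of its states accepts the models of some LTL formula. These formulas may be arbitrarily long and need not be related to the input.

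Some formulas have only exponentially large automata, but that says nothing against the principle. The question that matters for a translator is a different one:
\begin{quote}
If an LTL formula has a small B\"uchi automaton, does it have a small LTL-labelled one?
\end{quote}
If so, sufficiently good rewriting and sufficiently good normal forms would always come close to the optimum. One might expect this. LTL falls short of automata only in its inability to count modulo a number, and such counting seems useless for a property that does not count.

Our main contribution is a negative answer, already for the two fragments in which the DNF construction is simplest. For infinitely many $n$ we construct a Release-free and an Until-free formula, over a fixed set of propositions, such that
\begin{itemize}
\item both have length $O(n)$ and a B\"uchi automaton with $O(n)$ states, and
\item every LTL-labelled automaton for either of them, with any prefix-independent acceptance condition, has $2^{\Omega(n)}$ states.
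\end{itemize}
The DNF construction gives $2^{O(n)}$ states, so the order of the exponent is optimal. The lower bound also holds for every equivalent automaton that fairly simulates an LTL-labelled one. Hence it survives degeneralization, pruning by direct simulation, and language-preserving merging of states.

One might hope to escape by adding counting operators to the logic that labels the states. We show that this fails too. For every extension of LTL by finitely many $\omega$-regular future operators, and more generally for every proper variety of finite monoids, there are plain LTL formulas with the same gap (Theorem~\ref{thm:main}). Thus the only variety that suffices for the states of near-minimal automata for LTL is the variety of all finite monoids.

\subsubsection*{Related Work}
Translations of LTL follow two main lines. One uses tableaux~\cite{VW94,Gerth95,Couvreur99}, and the other passes through alternating automata~\cite{Gastin01,Babiak12}. The normal forms of~\cite{Li12} belong to the first line, and Sulzmann and Thiemann~\cite{ST17} connect the two through linear factors. In both lines a state stands for a conjunction of formulas. The output is then reduced by rewriting and simulation~\cite{Etessami00,Somenzi00}, or by SAT-based search~\cite{EF10,BH12}. Diekert and Gastin~\cite{DG08} show that counter-free and aperiodic B\"uchi automata accept exactly the LTL-definable languages, and Boker et al.~\cite{BLS22} study the cost of translating automata back to LTL. We know of no earlier superpolynomial gap between B\"uchi automata and LTL-labelled automata.

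The closest results concern finite words. Residual automata, whose states accept residuals of the given language, can be exponentially larger than minimal NFAs~\cite{DLT02}. Atomic automata~\cite{BT14} and subatomic automata~\cite{MMU21} allow Boolean combinations of one-sided and two-sided residuals, respectively. Each of these classes draws its state languages from a finite stock determined by the given language. For a star-free language this stock consists of star-free languages. Our lower bound allows \emph{all} star-free languages.

The proof borrows several tools. Lemma~\ref{lem:rect} is a variant of the Kaibel--Weltge bound for unique disjointness~\cite{KW15} and is proved by their induction. We use the monotone expanders of Bourgain and Yehudayoff~\cite{BY13}, and the known fact that a monotone matching can be routed through a queue (see~\cite{DSW15}). Lemma~\ref{lem:walk} concerns a version of the hunters and rabbit game~\cite{AFGP16}. Its proof adapts the standard removal of poorly expanding sets from a damaged expander (see~\cite{Bagchi06}). The last step of the proof uses words that a variety cannot tell apart, as in the theory of pointlike sets and coverings~\cite{PZ18}.

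\subsubsection*{Organization of the paper.}
Section~\ref{sec:example} explains the idea on an example. Section~\ref{sec:pre} fixes notation and defines the automata to which the lower bound applies. Section~\ref{sec:construction} gives the construction and the theorems. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes. All proofs not given in the text are in the appendix.

\section{A Running Example}\label{sec:example}

Consider words that list a set $y\subseteq\{1,\dots,n\}$, then a second such set $z$, and then blocks of $a$'s, each closed by $\#$. The \emph{index} of the word is the number of the first block of even length. For instance, $a\#aa\#$ has index~$2$. Call the word \emph{bad} if its index lies in $y\cap z$. We want to accept the words that are not bad.

A small automaton guesses the index $i$, checks that $i\notin y\cap z$, and verifies its guess by counting modulo~$2$. An LTL-labelled automaton cannot make this guess, since no formula can tell which of several long blocks is the first even one. It seems forced to check all of $y\cap z=\emptyset$, which takes exponentially many states. This is not yet an example, however, because the language itself is not LTL-definable.

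To repair this, we insert a new pair of sets, called a \emph{frame}, after every $a$ and every $\#$. The elements common to the two sets of a frame are its \emph{tokens}. Each token carries a state of the automaton that searches for the first even block. In a bad word, we now also require each token to have a successor in the next frame, with a correctly updated state. For $a\#aa\#$, a bad word has a token at place~$2$ of frame~$0$, and its states evolve as follows.
\[
\begin{array}{l|cccccc}
\text{frame} & 0&1&2&3&4&5\\ \hline
\text{preceding letter}\ & &a&\#&a&a&\#\\
\text{state of the token}\ &\ \text{even}\ &\ \text{odd}\ &\ \text{even}\ &\ \text{odd}\ &\ \text{even}\ &\ \text{found}
\end{array}
\]
The language is now LTL-definable. If frame $0$ has a token, a formula can read the parities from the tokens. If it has none, the word is not bad and the parities do not matter.

The repair creates a new danger. With many frames available, an automaton could rule out one place per frame, and so establish cheaply that there is no token. We therefore let tokens move along the edges of an expander. A small automaton can rule out only a small fraction of the places in each frame, and a moving token can avoid these places forever. On a word without tokens, a small automaton must thus keep counting, for the sake of a token whose absence it cannot establish.

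\section{Automata, LTL and Labelled States}\label{sec:pre}

\subsection{Automata}
We write $[n]=\{1,\dots,n\}$, and use $\eta$ for finite and $\xi$ for infinite words. An \emph{automaton} is a tuple $\A=(S,\Sigma,\delta,S_0,\mathit{Acc})$ with a finite set $S$ of states, transitions $\delta:S\times\Sigma\to2^S$, initial states $S_0$, and a set $\mathit{Acc}$ of \emph{accepting} infinite paths. We always assume that acceptance is \emph{prefix-independent}: adding or removing finitely many transitions at the start of a path does not affect it. This includes the B\"uchi, generalized B\"uchi, parity, Rabin, Streett and Muller conditions, on states or on transitions.

Let $L(\A,s)$ be the set of words read by accepting paths from $s$, and let $L(\A)=\bigcup_{s\in S_0}L(\A,s)$. The \emph{residual} $\eta^{-1}L(\A)=\{\xi\mid\eta\xi\in L(\A)\}$ is the union of the languages $L(\A,s)$ with $s\in\delta(S_0,\eta)$.

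\subsection{Linear Temporal Logic}
LTL formulas over a finite set $AP$ are given by
\[
\phi::=\true\mid\mathsf{False}\mid p\mid\neg p\mid\phi\wedge\phi\mid\phi\vee\phi\mid X\phi\mid\phi\,U\,\phi\mid\phi\,R\,\phi\qquad(p\in AP),
\]
with the usual semantics over $\Sigma^\omega$, where $\Sigma=2^{AP}$. We write $L(\phi)$ for the set of models of $\phi$, and $F\phi$ for $\true\,U\,\phi$. The \emph{length} of a formula is the size of its syntax tree, which bounds the number of its subformulas. By $\neg\phi$ we mean the dual formula. It has the same length, with $U$ and $R$ exchanged.

\subsection{Labelled and Guided Automata}

\begin{definition}\label{def:guided}
Let $\C$ be a class of $\omega$-languages. An automaton $\A$ is
\begin{enumerate}
\item \emph{$\C$-labelled} if $L(\A,s)\in\C$ for every state $s$;
\item \emph{$\C$-guided} if for every $\eta\in\Sigma^*$ the residual $\eta^{-1}L(\A)$ is a finite union of languages in $\C$, each contained in $L(\A,s)$ for some $s\in\delta(S_0,\eta)$.
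\end{enumerate}
For the class of LTL-definable languages we say \emph{LTL-labelled} and \emph{LTL-guided}.
\end{definition}

Every labelled automaton is guided. The second notion asks only that what remains to be checked after a prefix can be written as a disjunction, each disjunct of which is handled by a single state. It is convenient because it is stable under reductions.

We say that $\A'$ \emph{fairly simulates} $\A$~\cite{HKR02} if there is a map from finite initial paths of $\A$ to finite initial paths of $\A'$ that preserves the word read and the prefix order, and whose extension to infinite paths preserves acceptance.

\begin{lemma}\label{lem:sim}
If $\A$ is $\C$-guided, $\A'$ fairly simulates $\A$, and $L(\A')=L(\A)$, then $\A'$ is $\C$-guided.
\end{lemma}

The lemma applies to every sequence of the following steps on (generalized) B\"uchi automata, provided that the language is preserved.
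\begin{itemize}
\item Merging arbitrary states, where a merged state inherits the transitions and the initial and accepting status of its members. A path is mapped to its image.
\item Adding transitions or accepting states. A path is mapped to itself.
\item Degeneralization. A path is mapped to its lift with the counter.
\item Deleting a transition from $s$ to $t$ while keeping one from $s$ to $t'$ on the same letter, where $t'$ directly simulates $t$. A path is mapped to one that stays above it in the simulation preorder.
\end{itemize}
Deleting states that are unreachable or accept nothing also preserves guidedness, directly by the definition.

\subsection{Richer Labels}
For $M\subseteq\Sigma^\omega$ and $u,u'\in\Sigma^*$, write $u\sim_Mu'$ if $\eta u\xi\in M\Leftrightarrow\eta u'\xi\in M$ for all $\eta$ and $\xi$. This is a congruence, and it has finite index if $M$ is $\omega$-regular. A \emph{variety} $\V$ is a class of finite monoids closed under finite products, submonoids and quotients. It is \emph{proper} if it omits some finite monoid. Let $\C(\V)$ be the class of all $M$ with $\Sigma^*/{\sim_M}\in\V$. A monoid \emph{recognizes} $K\subseteq\Delta^*$ if $K$ is the preimage of a subset under a morphism from $\Delta^*$ into that monoid.

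An \emph{$\omega$-regular future operator} of arity $k$, in the style of Wolper~\cite{Wolper83}, is an $\omega$-regular language $O$ over $\{0,1\}^k$. A word satisfies $O(\phi_1,\dots,\phi_k)$ if the sequence of truth values of $\phi_1,\dots,\phi_k$ on its successive suffixes belongs to $O$. The following fact is known in essence (compare~\cite{Wolper83,BR02}), and we include a proof for completeness.

\begin{lemma}\label{lem:variety}
The languages definable in an extension of LTL by finitely many $\omega$-regular future operators lie in $\C(\V)$ for some proper variety $\V$. For LTL itself, $\V$ can be chosen so that no monoid in $\V$ recognizes $(aa)^*$.
\end{lemma}

\section{The Exponential Gap}\label{sec:construction}

In this section we fix a regular language $K\subseteq\Delta^*$. In the running example $K=(aa)^*$. Constants hidden in $O(\cdot)$ depend only on $K$. We first define the bad words, then give short formulas and small automata, and finally prove the lower bound.

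\subsection{Frames, Tokens and Bad Words}
For partial maps $f_1,\dots,f_d$ on $[n]$ and $W\subseteq[n]$, put $f(W)=\bigcup_kf_k(W)$. We need one external result.

\begin{theorem}[Bourgain and Yehudayoff~\cite{BY13}; see also~\cite{DSW15}]\label{thm:by}
There are constants $d_0$ and $\epsilon>0$ such that, for infinitely many $n$, there are $d_0$ strictly increasing partial maps on $[n]$ with $|f(W)|\ge(1+\epsilon)|W|$ whenever $|W|\le n/2$.
\end{theorem}

Call such an $n$ \emph{admissible} if $n\ge12$. Fix an admissible $n$ and put $g=\lfloor n/12\rfloor$. One application of these maps takes any set $W$ to a set of size at least $\min((1+\epsilon)|W|,\lfloor n/2\rfloor)$. Choose $r$ with $(1+\epsilon)^r\ge3$, and from now on let $f_1,\dots,f_d$ be the $d=d_0^r$ compositions of $r$ of the maps. They are strictly increasing, and since $6g\le\lfloor n/2\rfloor$,
\begin{equation}\label{eq:expand}
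|f(W)|\ge3|W|\qquad\text{whenever }|W|\le2g.
\end{equation}
Let $n_k$ be the size of the domain of $f_k$.

The \emph{control letters} are those of $C=\Delta\cup\{\#,\circ\}$, where $\#$ and $\circ$ are new. The letter $\circ$ only lets time pass. Given $w\in C^*$, erase all $\circ$ and write the result as $w_1\#\cdots w_j\#w_{j+1}$ with all $w_i\in\Delta^*$. The \emph{index} of $w$ is the least $i\le j$ with $w_i\in K$, if there is one.

Fix a complete DFA $D$ over $C$, with states $Q$, initial state $q_0$ and final states $Q_f$, for the words that end in $\#$ and lie in $((\Delta^*\setminus K)\#)^*K\#$ once all $\circ$ are erased. We write $q\cdot w$ for its transitions. Thus $w$ has index $i$ iff it has an $i$th $\#$ and $D$ accepts the prefix of $w$ that ends there.

A \emph{cell} is a letter with three components: a \emph{type} $\lh$, $\rh$ or $\rh_0$, a set of \emph{labels} from $Q\times[d]$, and a set of \emph{marks} from $[d]$. Choose $AP$ so that $\Sigma=2^{AP}$ has distinct letters for all cells, all control letters and an end marker $\$$. Put $\Gamma=\Sigma\setminus\{\$\}$. Note that $AP$ does not depend on $n$.

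Let $T=[n]\times Q\times[d]$. An element $(v,q,k)$ of $T$ is a \emph{token} with \emph{place} $v$ and \emph{state} $q$. For $y\subseteq T$ and a type $\tau$, let $\tau(y)$ be the following word of $n$ cells of type $\tau$. Its $v$th cell has the labels $(q,k)$ with $(v,q,k)\in y$. If $\tau=\lh$, this cell has mark $k$ iff $v$ is in the image of $f_k$. Otherwise it has mark $k$ iff $v$ is in the domain of $f_k$. Cells of type $\lh$ are \emph{left cells}, and the others are \emph{right cells}.

\begin{definition}[Bad Words]\label{def:bad}
A word is \emph{well-formed} if it has the form
\[
\lh(y_0)\,\rh_0(z_0)\;\;c_1\;\lh(y_1)\,\rh(z_1)\;\cdots\;c_\ell\;\lh(y_\ell)\,\rh(z_\ell)
\]
with $\ell\ge0$, $c_t\in C$ and $y_t,z_t\subseteq T$. Its \emph{control word} is $c_1\cdots c_\ell$. Its \emph{frame} $t$ consists of the $2n$ cells that encode $y_t$ and $z_t$, and the tokens of this frame are the elements of $x_t=y_t\cap z_t$. The word is \emph{bad} if moreover:
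\begin{description}
\item[(B1)] if $t<\ell$ and $(v,q,k)\in x_t$, then $f_k(v)$ is defined and $x_{t+1}$ has a token with place $f_k(v)$;
\item[(B2)] if $t<\ell$ and $x_t$ has a token with state $q$, then all tokens of $x_{t+1}$ have state $q\cdot c_{t+1}$;
\item[(B3)] there is a token $(i,q_0,k)\in x_0$ such that the control word has index $i$.
\end{description}
The set of bad words is denoted by $\Bad_n$.
\end{definition}

\subsection{Short Formulas and Small Automata}
Condition (B3) refers to $K$, which LTL need not be able to express. As in the running example, the tokens do this work for us.

\begin{lemma}\label{lem:read}
For a well-formed word that satisfies (B1) and (B2), condition (B3) is equivalent to:
\begin{description}
\item[(B3$'$)] there is a token $(i,q_0,k)\in x_0$ such that the control word has an $i$th $\#$, say $c_t$, and $x_t$ has a token with state in $Q_f$.
\end{description}
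\end{lemma}

The formulas will check (B3$'$), while the automata will check (B3). Both must move between related cells without remembering a place. Let $\mrk_k$ be the set of cells with mark $k$, and let $\clk$ consist of $\#$ and the cells of type $\rh_0$.

\begin{lemma}\label{lem:nav}
In a well-formed word the following hold.
\begin{enumerate}
\item The $n$th letter after the $v$th left cell of a frame is the $v$th right cell of that frame.
\item Let $f_k(v)$ be defined. If $t<\ell$, the $n_k$th letter in $\mrk_k$ after the $v$th right cell of frame $t$ is the $f_k(v)$th left cell of frame $t+1$. If $t=\ell$, there is no such letter.
\item The $n$th letter in $\clk$ after the $i$th right cell of frame $0$ is the $i$th $\#$. One exists iff the other does.
\end{enumerate}
\end{lemma}

Each of these moves costs at most $n$ nested operators in a formula, and one counter in an automaton. This leads to linear bounds on both sides.

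\begin{theorem}[Formulas]\label{thm:formulas}
There are a Release-free formula $\lambda_n$ and an Until-free formula $\mu_n$, both of length $O(n)$, with
\[
L(\lambda_n)=(\Gamma^*\setminus\Bad_n)\,\$\,\Sigma^\omega,\qquad L(\mu_n)=L(\lambda_n)\cup\Gamma^\omega.
\]
\end{theorem}

\begin{theorem}[Automata]\label{thm:automata}
The language $\Gamma^*\setminus\Bad_n$ has an NFA with $O(n)$ states. Both $\lambda_n$ and $\mu_n$ have B\"uchi automata with $O(n)$ states.
\end{theorem}

\subsection{Central Theorem for Small Automata}
We now study an arbitrary small automaton for $\lambda_n$ or $\mu_n$. Two lemmas make precise the idea that it cannot establish the absence of tokens.

The first concerns a single frame. A \emph{rectangle} is a set $Y\times Z$, where $Y$ and $Z$ are families of subsets of $T$. It \emph{excludes} $e\in T$ if it contains no pair $(y,z)$ with $y\cap z=\{e\}$. In total there are $3^{|T|}$ disjoint pairs of subsets of $T$.

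\begin{lemma}[Exclusion]\label{lem:rect}
Over any finite set $T$, a rectangle that excludes at least $j$ elements contains at most $(2/3)^j\,3^{|T|}$ disjoint pairs.
\end{lemma}

The second concerns a sequence of frames. A \emph{walk} is a sequence $v_0,\dots,v_\ell$ of places with $v_{t+1}\in f(\{v_t\})$ for all $t<\ell$.

\begin{lemma}[Escape]\label{lem:walk}
Let $J_0,\dots,J_g\subseteq[n]$ have size at most $g$ each. Then there is $i\in[n]$ with the following property. For all $\ell\ge g$ and all $J_{g+1},\dots,J_\ell\subseteq[n]$ of size at most $g$, some walk $v_0,\dots,v_\ell$ has $v_0=i$ and $v_t\notin J_t$ for all $t$.
\end{lemma}

The order of the quantifiers matters. The starting place $i$ is fixed after the first $g+1$ sets are known, and the later sets may depend on it. Together, the two lemmas give our central theorem.

\begin{theorem}[Central Theorem]\label{thm:central}
Let $\A$ be an automaton for $\lambda_n$ or $\mu_n$ with $m$ states, where $2m^3<(3/2)^{n/12}$. Then there are a word $\eta\in\Gamma^*$ and a morphism $h:C^*\to\Gamma^*$ such that:
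\begin{enumerate}
\item $\eta\,h(w)\,\$^\omega\in L(\A)$ for all $w\in C^*$;
\item for each $s\in\delta(S_0,\eta)$ there is $i\in[n]$ such that $h(w)\,\$^\omega\notin L(\A,s)$ for all $w$ of index $i$.
\end{enumerate}
\end{theorem}

After reading $\eta$, the automaton as a whole accepts every control word, so the index is irrelevant to the language. Nevertheless, each single state has already ruled out one value of the index. In the running example, it has made a prediction about parities.

\subsection{The Lower Bound}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\V$ be a proper variety. There is a finite set $AP$ such that, for infinitely many $n$, there are a Release-free formula $\lambda_n$ and an Until-free formula $\mu_n$ over $AP$ with the following properties.
\begin{enumerate}
\item Both have length $O(n)$ and a B\"uchi automaton with $O(n)$ states, where the constants depend only on $\V$.
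\item Every $\C(\V)$-guided automaton for either formula, with any prefix-independent acceptance condition, has at least $\frac12(3/2)^{n/36}$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
We first choose a regular language $K$ that no monoid in $\V$ recognizes. Take a finite monoid outside $\V$ and a morphism $\pi$ from some $\Delta^*$ onto it. If each language $\pi^{-1}(x)$ were recognized by a monoid in $\V$, the given monoid would be a quotient of a submonoid of their product, and so would lie in $\V$. Hence some $\pi^{-1}(x)$ can serve as $K$. For admissible $n$, Theorems~\ref{thm:formulas} and~\ref{thm:automata} now give (1).

Suppose that $\A$ is a $\C(\V)$-guided automaton for $\lambda_n$ or $\mu_n$ with $m<\frac12(3/2)^{n/36}$ states. Then Theorem~\ref{thm:central} provides $\eta$ and $h$. Write $\eta^{-1}L(\A)=M_1\cup\dots\cup M_r$, where $M_j\in\C(\V)$ and $M_j\subseteq L(\A,s_j)$ for some $s_j\in\delta(S_0,\eta)$.

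The product of the monoids $\Sigma^*/{\sim_{M_j}}$ lies in $\V$, so it does not recognize $K$. In particular, there are $u\in K$ and $u'\in\Delta^*\setminus K$ with $h(u)\sim_{M_j}h(u')$ for all $j$. For $i\in[n]$ put
\[
w_i=(u'\#)^{i-1}\;u\#\;(u'\#)^{n-i}.
\]
Then $w_i$ has index $i$, and $h(w_1),\dots,h(w_n)$ are $\sim_{M_j}$-equivalent for every $j$. By Theorem~\ref{thm:central}(1), some $M_j$ contains $h(w_1)\$^\omega$. It then contains $h(w_i)\$^\omega$ for all $i\in[n]$, and so does $L(\A,s_j)$. This contradicts Theorem~\ref{thm:central}(2).\qed
\end{proof}

The assumption on $\V$ cannot be dropped. If $\V$ contains all finite monoids, then every B\"uchi automaton is $\C(\V)$-labelled.

\begin{corollary}[The Cost of Normal Forms]\label{cor:ltl}
Let $K=(aa)^*$ and let $n$ be admissible. The formulas $\lambda_n$ and $\mu_n$ have length $O(n)$ and B\"uchi automata with $O(n)$ states. Their smallest LTL-labelled automata, and their smallest LTL-guided automata, have $2^{\Theta(n)}$ states. For a suitable $K$, the same holds when the state labels may use a fixed finite set of additional $\omega$-regular future operators.
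\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} works for any regular $K$ that is recognized by no monoid in $\V$. Hence the lower bounds follow from Lemma~\ref{lem:variety}. The upper bound is given by the DNF automaton for Release-free and Until-free formulas~\cite[Theorem~3]{Li12}. Applying that theorem to each of its states shows that it is LTL-labelled.\qed
\end{proof}

Every LTL formula of length $n$ has an LTL-labelled B\"uchi automaton with $2^{O(n)}$ states, namely its degeneralized tableau~\cite{VW94,Gerth95}. So no family of formulas has a gap whose exponent grows faster than ours.

\begin{corollary}[Counter-Free Automata]\label{cor:cf}
Over a fixed alphabet, and for infinitely many $n$:
\begin{enumerate}
\item some LTL-definable language has a B\"uchi automaton with $O(n)$ states, while its counter-free and its aperiodic B\"uchi automata in the sense of~\cite{DG08} need $2^{\Omega(n)}$ states;
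\item some star-free language of finite words has an NFA with $O(n)$ states, while every NFA for it whose states all accept star-free languages needs $2^{\Omega(n)}$ states. Here $2^{O(n)}$ states always suffice.
\end{enumerate}
\end{corollary}

\section{Discussion}\label{sec:discussion}

We now consider what the results mean for a translator. Suppose that it rewrites the input into any equivalent formula, builds any LTL-labelled automaton, and then applies any of the reductions listed after Lemma~\ref{lem:sim}. On the formulas of Corollary~\ref{cor:ltl} it outputs $2^{\Omega(n)}$ states where $O(n)$ suffice, however much time it spends. Extra components in the states make no difference, as long as each state still accepts the models of a formula.

It is instructive to see which part of the principle is responsible. Formulas can be attached to the states of \emph{every} automaton $\A$ for an LTL-definable language $L$, by the idea behind Conway's factors~\cite{Conway71}. The language $L$ has finitely many residuals, and the DNF expansion shows that they are LTL-definable. So for each state $s$ there is a formula $\phi_s$ with
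\[
L(\phi_s)=\bigcap\{\eta^{-1}L\mid s\in\delta(S_0,\eta)\}.
\]
Directly from this definition, $L(\A,s)\subseteq L(\phi_s)$, and $a\wedge X\phi_{s'}$ implies $\phi_s$ whenever $s'\in\delta(s,a)$. Thus the transitions of any automaton are sound clauses for suitable formulas. The expensive requirement is that a state accept \emph{all} models of its formula. In our small automata a state leaves some of these models to other states, and the division of labour is not expressible in LTL.

This also marks the limits of the result. Deleting transitions on the basis of what happened earlier, as in pruning by backward simulation, need not preserve guidedness and is not covered. Neither is exact minimization~\cite{BH12}. Corollary~\ref{cor:ltl} shows that some step which can destroy guidedness is necessary for any subexponential guarantee relative to the optimum. Finally, our formulas are artificial and their constants are large, so we make no claim about typical specifications.

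\section{Conclusion}\label{sec:conclusion}

We have determined, up to the constant in the exponent, the worst-case cost of using formulas as states when translating LTL to B\"uchi automata. For infinitely many $n$, Release-free and Until-free formulas of length $O(n)$ can have automata with $O(n)$ states although their smallest LTL-labelled automata have $2^{\Theta(n)}$ states. For each proper variety, suitable LTL formulas show the same gap for labels from that variety. Thus a property that does not count can force all of its small automata to count.

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sim}}
\begin{proof}
Let $s\in\delta(S_0,\eta)$. Fix an initial path of $\A$ that reads $\eta$ and ends in $s$, and let $s'$ be the last state of its image in $\A'$. Every accepting path from $s$ extends the fixed path. The image of this extension is accepting and is in $s'$ after $\eta$. Hence $L(\A,s)\subseteq L(\A',s')$. The two automata have the same residuals, so the union that witnesses Definition~\ref{def:guided}(2) for $\A$ also does so for $\A'$.\qed
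\end{proof}

\subsection{Proof of Lemma~\ref{lem:variety}}
\begin{proof}
The Boolean connectives and $X,U,R$ are themselves $\omega$-regular future operators. There are finitely many operators $O$, and each $\sim_O$ has finite index. So there is $p\ge2$ with $u^p\sim_Ou^{2p}$ for all $O$ and all words $u$. The operators of LTL satisfy $u^2\sim_Ou^3$, so for LTL we take $p=3$.

Let $\V$ consist of the finite monoids that satisfy the identity $x^P=x^{2P}$ for some power $P$ of $p$. If $P$ works for a monoid, so does every multiple of $P$. Hence $\V$ is a variety. It omits every nontrivial cyclic group of order coprime to $p$. For $p=3$ the number $P$ is odd, so no monoid in $\V$ recognizes $(aa)^*$.

We show by induction that for each formula $\phi$ there is a power $P$ of $p$ with $u^P\sim_{L(\phi)}u^{2P}$ for all $u$.
\begin{itemize}
\item Basic step: for constants and literals take $P=1$.
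\item Inductive step: let $\phi=O(\phi_1,\dots,\phi_k)$, and let $P$ work for all $\phi_i$. Fix $\eta,u,\xi$ and put $e=u^P$. No $\phi_i$ distinguishes different positive powers of $e$, in any context. Therefore the truth values of $\phi_1,\dots,\phi_k$ along $\eta\,e^r\,(e\xi)$ form a word $\eta'\,(e')^r\,\xi'$, where $\eta'$, $e'$ and $\xi'$ do not depend on $r$. For $r\ge p$, membership of this word in $O$ depends only on $r\bmod p$. Comparing $r=p^2-1$ with $r=2p^2-1$ shows that $Pp^2$ works for $\phi$.\qed
\end{itemize}
\end{proof}

\subsection{Proof of Lemma~\ref{lem:read}}
\begin{proof}
If $x_0$ has no token with state $q_0$, both conditions fail. Otherwise, induction on $t$ shows that for $1\le t\le\ell$ the set $x_t$ is nonempty, by (B1), and that all its tokens have state $q_0\cdot c_1\cdots c_t$, by (B2). Hence $x_t$ has a token with state in $Q_f$ iff $D$ accepts $c_1\cdots c_t$. When $c_t$ is the $i$th $\#$, this says that the control word has index $i$.\qed
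\end{proof}

\subsection{Proof of Lemma~\ref{lem:nav}}
\begin{proof}
Item (1) is immediate.

For (2), let $v$ be the $j$th smallest element of the domain of $f_k$. In frame $t$, exactly $n_k-j<n_k$ cells with mark $k$ follow the $v$th right cell. So the letter sought does not exist if $t=\ell$. If $t<\ell$, it is the $j$th left cell with mark $k$ in frame $t+1$. Its place is the $j$th smallest element of the image of $f_k$, which is $f_k(v)$ because $f_k$ is strictly increasing.

For (3), exactly $n-i$ cells of type $\rh_0$ follow the $i$th one, and all later letters in $\clk$ are $\#$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formulas}}
We first introduce a notation for properties of finite words. \emph{Patterns} are given by
\[
\theta::=\alpha\mid\neg\theta\mid\theta\wedge\theta\mid\theta\vee\theta\mid\N_\alpha\theta\mid\E_\alpha\theta\qquad(\alpha\subseteq\Gamma).
\]
They are evaluated at a position $i$ of a word in $\Gamma^+$ as follows.
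\begin{itemize}
\item $\alpha$ holds if the letter at $i$ is in $\alpha$.
\item $\N_\alpha\theta$ holds if some position after $i$ has a letter in $\alpha$, and $\theta$ holds at the first such position.
\item $\E_\alpha\theta$ holds if $\theta$ holds at some $j\ge i$ such that the letters at $i,\dots,j$ all lie in $\alpha$.
\end{itemize}
We write $\N$ for $\N_\Gamma$ and $\E$ for $\E_\Gamma$, and exponents denote iteration. Since $\Sigma$ is fixed, every set of letters is described by a propositional formula of constant length, and we identify the two.

\begin{lemma}\label{lem:pattern}
For each pattern $\theta$ there are Release-free formulas $\theta^+$ and $\theta^-$, of length linear in that of $\theta$, with the following property. Let $\eta\in\Gamma^+$ and $\xi\in\Sigma^\omega$, and let $i$ be a position of $\eta$. At position $i$ of $\eta\$\xi$, the formula $\theta^+$ holds iff $\theta$ holds at $i$ in $\eta$, and $\theta^-$ holds iff $\theta$ fails there.
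\end{lemma}

\begin{proof}
Put $\alpha^+=\alpha$, $\alpha^-=\neg\alpha$ and $(\neg\theta)^\pm=\theta^\mp$. Let $(\cdot)^+$ preserve $\wedge$ and $\vee$, and let $(\cdot)^-$ exchange them. Further put
\begin{align*}
(\N_\alpha\theta)^+&=X\big((\neg\alpha\wedge\neg\$)\ U\ (\alpha\wedge\theta^+)\big),&
(\E_\alpha\theta)^+&=\alpha\ U\ (\alpha\wedge\theta^+),\\
(\N_\alpha\theta)^-&=X\big(\neg\alpha\ U\ (\$\vee(\alpha\wedge\theta^-))\big),&
(\E_\alpha\theta)^-&=\theta^-\ U\ \neg\alpha.
\end{align*}
Each rule uses each argument once, so the length is linear. Correctness follows by induction, and only the last two operators need comment.

For $\N_\alpha$, let $j$ be the first position after $i$ with a letter in $\alpha\cup\{\$\}$. If that letter is $\$$, the positive formula fails and the negative one holds. Otherwise $j$ lies in $\eta$, and the two formulas reduce to $\theta^+$ and $\theta^-$ at $j$.

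For $\E_\alpha$, let $j\ge i$ be the first position with a letter outside $\alpha$. The positions $i,\dots,j-1$ lie in $\eta$. The positive formula says that $\theta^+$ holds at one of them, and the negative formula says that $\theta^-$ holds at all of them.\qed
\end{proof}

We now prove Theorem~\ref{thm:formulas}.

\begin{proof}
Let $\lft$ be the set of left cells, $\ctl$ the set of control letters, and $\has_{q,k}$ the set of cells with label $(q,k)$. For $j\in[2n]$, let $\beta_j$ be the set of cells that have the type and the marks of the $j$th letter of $\lh(y)\rh(z)$. It does not depend on $y$ and $z$. Put
\[
\mathit{frame}=\beta_1\wedge\N\big(\beta_2\wedge\N(\cdots\wedge\N(\beta_{2n}\wedge\neg\N\neg\ctl)\cdots)\big),
\]
and define $\mathit{frame}_0$ in the same way from $\lh(y)\rh_0(z)$. These patterns say that a frame starts here and is followed by a control letter or by the end of the word. So a nonempty word is well-formed iff its first position satisfies
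\[
\theta_0=\mathit{frame}_0\wedge\neg\E(\ctl\wedge\neg\N\,\mathit{frame}).
\]

For $(q,k)\in Q\times[d]$ and $P\subseteq Q$ put
\[
\tok_{q,k}=\lft\wedge\has_{q,k}\wedge\N^n\has_{q,k},\qquad
\tok_P=\bigvee_{q\in P,\ k\in[d]}\tok_{q,k}.
\]
In a well-formed word, $\tok_{q,k}$ holds only at left cells. By Lemma~\ref{lem:nav}(1) it holds at the $v$th left cell of frame $t$ iff $(v,q,k)\in x_t$. At a cell of frame $t$, the pattern $\E\,\ctl$ says that $t<\ell$. At the letter $c_t$, the pattern $\N\,\E_{\lft}\,\tok_P$ says that $x_t$ has a token with state in $P$. Hence, by Lemma~\ref{lem:nav}, the following patterns express (B1), (B2) and (B3$'$) at the first position of a well-formed word:
\begin{align*}
\theta_1&=\neg\E\bigvee_{q\in Q,\ k\in[d]}\Big(\tok_{q,k}\wedge\E\,\ctl\wedge\neg\N^n\big(\mrk_k\wedge\N_{\mrk_k}^{n_k}\tok_Q\big)\Big),\\
\theta_2&=\neg\E\bigvee_{q\in Q,\ c\in C}\Big(\tok_{\{q\}}\wedge\N_{\ctl}\big(\{c\}\wedge\N\,\E_{\lft}\,\tok_{Q\setminus\{q\cdot c\}}\big)\Big),\\
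\theta_3&=\E_{\lft}\Big(\tok_{\{q_0\}}\wedge\N^n\,\N_{\clk}^n\,\N\,\E_{\lft}\,\tok_{Q_f}\Big).
\end{align*}
By Lemma~\ref{lem:read}, $\theta=\theta_0\wedge\theta_1\wedge\theta_2\wedge\theta_3$ defines $\Bad_n$. All disjunctions have a constant number of terms and all exponents are at most $n$, so $\theta$ has length $O(n)$.

By Lemma~\ref{lem:pattern}, for $\eta\in\Gamma^+$ the word $\eta\$\xi$ satisfies $\theta^+$ iff $\eta$ is bad, and satisfies $\theta^-$ iff $\eta$ is not bad. This also holds for the empty word $\eta$, which is not bad, because $\theta^+$ has the conjunct $\beta_1$ and $\theta^-$ has the disjunct $\neg\beta_1$. Therefore
\[
\lambda_n=F\$\wedge\theta^-\qquad\text{and}\qquad\mu_n=\neg(F\$\wedge\theta^+)
\]
define the required languages. The first is Release-free. The second is the dual of a Release-free formula and is thus Until-free.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:automata}}
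\begin{proof}
The NFA is the union of five parts. The first accepts exactly the words that are not well-formed. The others therefore only need to be correct on well-formed words, where Lemma~\ref{lem:nav} applies. When we say that a part \emph{succeeds}, it enters a final state that loops on $\Gamma$.
\begin{enumerate}
\item \emph{The word is not well-formed.} A DFA keeps the position within the current frame, and whether this is frame~$0$. It compares each letter with the prescribed type and marks, and accepts if the format is violated or the word does not end with a complete frame.
\item \emph{(B1) fails.} Guess a left cell and one of its labels $(q,k)$. Move $n$ letters and check that this cell also has the label $(q,k)$. If it lacks the mark $k$, succeed at the next control letter. Otherwise move to the $n_k$th next letter in $\mrk_k$, store its labels, and move $n$ letters. Succeed if none of the stored labels occurs there.
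\item \emph{(B2) fails.} Find a token as in part 2 and store its state $q$. Read on to the next control letter $c$. Succeed on finding, in the frame that follows, a token with a state other than $q\cdot c$.
\item \emph{The control word has no index in $[n]$.} A DFA runs $D$ on the control letters and counts the letters $\#$ up to $n$. It accepts unless $D$ is in $Q_f$ just after one of the first $n$ of them.
\item \emph{The control word has an index $i\in[n]$, and $x_0$ has no token $(i,q_0,k)$.} Guess a left cell of frame~$0$, store its labels, and move $n$ letters. Check that the two cells share no label with state $q_0$. Move to the $n$th next letter in $\clk$ while running $D$ on the control letters. Succeed if $D$ is then in $Q_f$.
\end{enumerate}
Parts 4 and 5 together detect exactly the failure of (B3). So the union accepts $\Gamma^*\setminus\Bad_n$. Each part uses a single counter with $O(n)$ values, which is reset between moves, and further data of constant size. Hence the NFA has $O(n)$ states.

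For $\lambda_n$, add a state that loops on $\Sigma$ and is entered on $\$$ from every final state, and make it the only accepting state. For $\mu_n$, add one more state, which is initial and accepting and loops on $\Gamma$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rect}}
\begin{proof}
We follow the induction of~\cite{KW15}, here on $j$. The case $j=0$ is trivial. Let $j\ge1$, let $e$ be an element excluded by $Y\times Z$, and put $T'=T\setminus\{e\}$. Define
\[
Y_0=\{y\in Y\mid e\notin y\},\qquad Y_1=\{y\setminus\{e\}\mid y\in Y\},
\]
and define $Z_0,Z_1$ in the same way. Then $Y_1\times Z_0$ and $Y_0\times Z_1$ are rectangles over $T'$. Removing $e$ from one set does not change its intersection with a set that lacks $e$. So each of the two rectangles excludes at least $j-1$ elements of $T'$.

Every disjoint pair over $T$ is one of the three \emph{extensions}
\[
(y,z),\qquad(y\cup\{e\},z),\qquad(y,z\cup\{e\})
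\]
of a unique disjoint pair $(y,z)$ over $T'$. The last two cannot both lie in $Y\times Z$, since then $(y\cup\{e\},z\cup\{e\})$ would too, and its intersection is $\{e\}$.

If $(y,z)\in Y\times Z$, then at most two extensions lie in $Y\times Z$, and $(y,z)$ lies in both smaller rectangles. Otherwise at most one extension lies in $Y\times Z$, and if one does, $(y,z)$ lies in one of the smaller rectangles. Thus $Y\times Z$ has at most as many disjoint pairs as the two smaller rectangles have in total. By the induction hypothesis this is at most $2\cdot(2/3)^{j-1}3^{|T|-1}=(2/3)^j3^{|T|}$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:walk}}
\begin{proof}
We first enlarge $J_g,\dots,J_0$, in this order, to sets $H_t$ of size at most $2g$. Put $H_g=J_g$. Given $H_{t+1}$, let $W_t$ be a set of maximum size among the sets $W\subseteq[n]$ with
\begin{equation}\label{eq:poor}
|W|\le2g\qquad\text{and}\qquad|f(W)\setminus H_{t+1}|\le|W|.
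\end{equation}
The empty set satisfies~\eqref{eq:poor}, so $W_t$ exists. By~\eqref{eq:expand},
\[
3|W_t|\le|f(W_t)|\le|W_t|+|H_{t+1}|\le|W_t|+2g.
\]
Hence $|W_t|\le g$, and $H_t=J_t\cup W_t$ has size at most $2g$.

Let $t<g$, and let $W$ be disjoint from $H_t$ with $1\le|W|\le g$. Then
\begin{equation}\label{eq:grow}
|f(W)\setminus H_{t+1}|>|W|,
\end{equation}
for otherwise $W\cup W_t$ would satisfy~\eqref{eq:poor} and be larger than $W_t$.

Since $2g<n$, we can choose $i\notin H_0$. This choice depends only on $J_0,\dots,J_g$. Put $V_0=\{i\}$. By~\eqref{eq:grow}, for $t=0,\dots,g-1$ we can choose $V_{t+1}\subseteq f(V_t)\setminus H_{t+1}$ of size $t+2$. So $|V_g|=g+1\le2g$.

Now let $J_{g+1},\dots,J_\ell$ be given. If $g\le t<\ell$ and $|V_t|=g+1$, then~\eqref{eq:expand} gives $|f(V_t)\setminus J_{t+1}|\ge3(g+1)-g$. So we can choose $V_{t+1}\subseteq f(V_t)\setminus J_{t+1}$ of size $g+1$.

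Each $V_t$ is nonempty and disjoint from $J_t$, and $V_{t+1}\subseteq f(V_t)$. Following predecessors back from any element of $V_\ell$ gives the required walk.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:central}}
\begin{proof}
\emph{Choice of $\eta$ and $h$.} For states $s_1,s_2,s_3$ and $\tau\in\{\rh,\rh_0\}$, consider the rectangle
\[
\{y\subseteq T\mid s_2\in\delta(s_1,\lh(y))\}\ \times\ \{z\subseteq T\mid s_3\in\delta(s_2,\tau(z))\}.
\]
There are at most $2m^3$ such rectangles. By Lemma~\ref{lem:rect}, those that exclude more than $g$ tokens together contain at most a fraction $2m^3(2/3)^{g+1}$ of all disjoint pairs. Since $g+1>n/12$, this fraction is less than~$1$. So we can fix a disjoint pair $(y,z)$ such that each of these rectangles that contains $(y,z)$ excludes at most $g$ tokens. Define
\[
h(c)=c\ \lh(y)\,\rh(z)\quad(c\in C),\qquad\qquad\eta=\lh(y)\,\rh_0(z)\ h(\circ^g).
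\]

\emph{Proof of (1).} The word $\eta\,h(w)$ is well-formed and has no tokens. It violates (B3), so it is not bad, and $\eta\,h(w)\,\$^\omega\in L(\A)$.

\emph{Proof of (2).} Consider a path that reads a frame of $\eta\,h(w)$. Its states before, in the middle of, and after the frame, together with the type of the right cells, determine one of the rectangles above. We call it the rectangle of that frame on that path. It contains $(y,z)$, so it excludes at most $g$ tokens.

Let $s\in\delta(S_0,\eta)$, and fix an initial path that reads $\eta$ and ends in $s$. It reads the frames $0,\dots,g$. Let $J_t$ be the set of places of the tokens excluded by the rectangle of frame $t$. Then $|J_t|\le g$. Let $i$ be given by Lemma~\ref{lem:walk} for $J_0,\dots,J_g$.

Suppose that $h(w)\$^\omega\in L(\A,s)$ for some $w$ of index $i$. Extend the fixed path to an accepting path $\rho$ on $\eta\,h(w)\,\$^\omega$. The control word $c_1\cdots c_\ell=\circ^gw$ also has index $i$. Define $J_{g+1},\dots,J_\ell$ from $\rho$ in the same way as before. By the choice of $i$, there is a walk $v_0,\dots,v_\ell$ with $v_0=i$ and $v_t\notin J_t$ for all $t$. For $t<\ell$ choose $k_t$ with $f_{k_t}(v_t)=v_{t+1}$, and let $k_\ell=1$. Put
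\[
e_t=(v_t,\ q_0\cdot c_1\cdots c_t,\ k_t)\qquad(0\le t\le\ell).
\]
Since $v_t\notin J_t$, the rectangle of frame $t$ does not exclude $e_t$. So it contains a pair $(y_t,z_t)$ with $y_t\cap z_t=\{e_t\}$. Consider
\[
\eta'=\lh(y_0)\,\rh_0(z_0)\;\;c_1\;\lh(y_1)\,\rh(z_1)\;\cdots\;c_\ell\;\lh(y_\ell)\,\rh(z_\ell).
\]

By the definition of the rectangles, each frame of $\eta'$ can be read between the same two states as the corresponding frame on $\rho$. Keeping the transitions of $\rho$ on the control letters and on $\$^\omega$, we obtain an initial path on $\eta'\$^\omega$. It differs from $\rho$ only in a finite prefix, so it is accepting.

On the other hand, $e_t$ is the only token of frame $t$ of $\eta'$. Conditions (B1) and (B2) hold by the choice of the $e_t$. Condition (B3) holds because $e_0=(i,q_0,k_0)$ and the control word has index $i$. So $\eta'$ is bad, and $\eta'\$^\omega$ satisfies neither $\lambda_n$ nor $\mu_n$. This is a contradiction.\qed
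\end{proof}

\subsection{Proof of Corollary~\ref{cor:cf}}
We use the classical equivalences presented in~\cite{DG08}. A language of finite or infinite words is star-free iff it is first-order definable iff it is LTL-definable. Moreover, counter-free and aperiodic B\"uchi automata accept only such languages.

\begin{proof}
Let $K=(aa)^*$ and let $n$ be admissible.

(1) Being counter-free or aperiodic does not depend on the initial states. So such an automaton is LTL-labelled, and Corollary~\ref{cor:ltl} applies to $L(\lambda_n)$.

(2) Take $\Gamma^*\setminus\Bad_n$. It is star-free because patterns are first-order definable, and it has an NFA with $O(n)$ states by Theorem~\ref{thm:automata}. Suppose that all states of some NFA for it accept star-free languages. Add one state as in the proof of Theorem~\ref{thm:automata} to obtain a B\"uchi automaton for $\lambda_n$. Each of its states accepts $\Sigma^\omega$ or a language $P\,\$\,\Sigma^\omega$ with star-free $P\subseteq\Gamma^*$. It is therefore LTL-labelled, and it has $2^{\Omega(n)}$ states by Corollary~\ref{cor:ltl}.

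For the upper bound, apply the subset construction to any NFA with $O(n)$ states for a star-free language. The reachable states accept residuals of that language, and these are star-free.\qed
\end{proof}

\end{document}
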